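# Image Restoration with Discrete Total Variation and a Fixed Nonconvex Fidelity: Conditional Lower Bounds in the Number of Grey Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a convex data fidelity, an image of $N$ pixels and $L$ grey levels is restored exactly under total variation by about $\log_2L$ minimum cuts. Without convexity, the general method uses a graph with $NL$ nodes. We show that this gap is inherent for a single fixed fidelity on the unweighted nearest-neighbor lattice, where the observed image is the whole input. We consider smooth, even, efficiently computable fidelities whose only critical point is a nondegenerate minimum. If the derivative vanishes at infinity, as for Cauchy noise, the Strong Exponential Time Hypothesis excludes time $L^{1-\varepsilon}N^{O(1)}$ in the plane, for a dynamic range and a regularization weight depending on the fidelity and on $\varepsilon$. The exponent of $L$ is optimal. For every nonconvex fidelity of the class, with suitable range and weight, the same hypothesis excludes time $L^{1/9-\varepsilon}N^{O(1)}$ in the plane, and the problem is NP-hard in three dimensions.

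**Keywords:** restoration, total variation, level sets, graph cuts, nonconvex fidelity, lower bounds

## 1. Introduction

Total variation (TV) is one of the few edge-preserving priors for which a global minimizer can be computed whatever the noise model. The cost of this computation, however, depends strongly on the model. In this paper we ask whether the fast exact algorithms known for convex data terms can be extended to the nonconvex ones which describe heavy-tailed noise.

Let $v$ be an observed image on a box $S\subset\mathbb Z^d$ of $N$ pixels. We consider the energy

$$E_v(u)=\sum_{s\in S}f(u_s-v_s)+\beta\sum_{(s,t)}|u_s-u_t|,\tag{1}$$

where the second sum runs over pairs of nearest neighbors. Both $u$ and $v$ take their values among $L$ equally spaced grey levels.

For convex $f$, Darbon and Sigelle [8] decompose (1) into one binary problem per level and minimize it with $\log_2L$ cuts per pixel. Related methods are due to Hochbaum [10], Zalesky [22] and Chambolle [7]. It is noted in [8] that Ishikawa's method [12] retains one advantage: it accepts nonconvex data terms. Its graph has $NL$ nodes. The same extra dimension appears in the continuous lifting of Pock *et al.* [20], and Möllenhoff *et al.* [16] reduce its cost by a relaxation. For the Cauchy fidelity $f(x)=\log(1+x^2)$, Mei *et al.* [15] compute stationary points instead. The energy (1) is submodular, but the general algorithms for continuous submodular functions [1, 2] also depend polynomially on the inverse of the accuracy.

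Known lower bounds do not explain this situation. The NP-hardness result of Boykov *et al.* [3] concerns nonconvex priors. If the data terms are arbitrary tables, $NL$ operations are needed to read them, but this argument fails once $f$ is fixed, since the input then has only $N\log_2L$ bits. We know of no published result which excludes a running time polynomial in $N$ and $\log L$ for a fixed fidelity.

We prove such results for smooth, even, efficiently computable fidelities whose only critical point is a nondegenerate minimum. In each of them the dynamic range and $\beta$ are suitable constants.

- If $f'$ vanishes at infinity, the Strong Exponential Time Hypothesis (SETH) excludes time $L^{1-\varepsilon}N^{O(1)}$ on the 4-connected lattice. Thus the exponent of $L$ in Ishikawa's method cannot be lowered.
- If $f$ is merely nonconvex, SETH excludes time $L^{1/9-\varepsilon}N^{O(1)}$ on this lattice, and the problem is NP-hard on the 6-connected lattice. Within our class, convexity is therefore exactly the condition for a polylogarithmic dependence on $L$.

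Two earlier ideas are used. Hiding a hard problem along a parabola goes back to Pardalos and Vavasis [18] and Matsui [14]. Parametric cuts and paths with many breakpoints were built by Carstensen [5], by Mulmuley and Shah [17] and, in planar graphs, by Gajjar and Radhakrishnan [9]. From these we take a recursion which repeats the leading digits of the parameter, and the use of convex step costs to obtain planarity. We need in addition that the optimal costs touch one exact parabola, and that all weights be produced by the grey levels of an image.

Section 2 sets up the problem. Section 3 builds binary problems which test a formula on the digits of the level. Section 4 realizes them by an image. The lower bounds are stated, proved and discussed in Section 5, and Section 6 lists open questions.

## 2. Formulation Using Level Sets and Flows

### 2.1. The Discrete Problem

We write $\varphi=f'$. The fidelity $f:\mathbb R\to\mathbb R$ is *admissible* if:

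- it is even and $C^\infty$;
- $\varphi'(0)>0$, and $\varphi(x)>0$ for $x>0$;
- $f$ and each of its derivatives can be evaluated on bounded intervals in time polynomial in the number of bits required.

It is *redescending* if moreover $\varphi(x)\to0$ as $x\to\infty$. The Cauchy, Geman–McClure and Welsch fidelities $\log(1+x^2)$, $x^2/(1+x^2)$ and $1-e^{-x^2}$ are redescending.

Fix $f$, the dimension $d\in\{2,3\}$ and positive integers $R,\beta$. Let $\Lambda$ be the set of $L$ equally spaced points from $-R$ to $R$. The problem $\mathrm{TV}_d(f,R,\beta)$ is:

> Given $S$, $L$ and $v\in\Lambda^S$, find $u\in\Lambda^S$ such that $E_v(u)\le\min_{\Lambda^S}E_v+L^{-4}$.

Grey levels are written in binary. The tolerance avoids exact comparisons of transcendental numbers, and our lower bounds apply a fortiori to exact minimization.

After rounding the costs to $O(\log NL)$ bits, Ishikawa's graph and the flow algorithm of [4] solve the problem in time $(NL)^{1+o(1)}$. If $f$ is convex, one adds a negligible quadratic term so that rounding preserves convexity. The algorithm of [8] then runs in time polynomial in $N$ and $\log L$.

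### 2.2. Decomposition on the Levels

A *flow* assigns numbers $z_{st}=-z_{ts}\in[-\beta,\beta]$ to neighboring pixels $s\sim t$. We put $\operatorname{div}z(s)=\sum_{t\sim s}z_{st}$ and, for a set $U$ of pixels,

$$G_s(\lambda)=\varphi(\lambda-v_s)-\operatorname{div}z(s),\qquad F_\lambda(U)=\sum_{\substack{s\in U,\ t\notin U\\ s\sim t}}(\beta+z_{st})+\sum_{s\in U}G_s(\lambda).\tag{2}$$

The next identity combines the level decomposition of [8] with the usual dual variables of TV [6]. It holds on any graph.

**Proposition 1.** *For every flow and every image $u$ with values in $[-R,R]$,*

$$E_v(u)=\sum_sf(-R-v_s)+\int_{-R}^RF_\lambda(\{s:u_s>\lambda\})\,d\lambda.$$

**Proof:** The sum of $\operatorname{div}z$ over $U$ is the flow leaving $U$, so $F_\lambda$ does not depend on $z$. For $z=0$, the edge $(s,t)$ is cut on an interval of levels of length $|u_s-u_t|$, and the pixel $s$ contributes $\int_{-R}^{u_s}\varphi(\lambda-v_s)\,d\lambda$. □

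## 3. Binary Problems Which Read the Digits of the Level

### 3.1. Networks

Consider a directed graph whose nodes $a$ carry polynomials $P_a(\lambda)$ of degree at most two, with $\sum_aP_a=0$. As in [19], a set $U$ of nodes is *closed* if no arc leaves it. Its *weight* is $P(U;\lambda)=\sum_{a\in U}P_a(\lambda)$.

We call this graph a *network* if it has two nodes $\bot\ne\top$ such that every node is reachable from $\bot$ and can reach $\top$. A closed set is *proper* if it contains $\top$ but not $\bot$. The only other closed sets are the empty set and the full set, and both have weight zero. The *value* $V(\lambda)$ is the least weight of a proper closed set. A network is *planar* if its underlying graph remains planar when the edge $\bot\top$ is added.

Two networks can be combined in two ways. Weights of identified nodes are always added.

- Identifying the two nodes $\top$, and also the two nodes $\bot$, gives the value $V_1+V_2$.
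- Identifying $\bot_1$ with $\top_2$ gives the value $\min(V_1,V_2)$. Indeed, a proper closed set is now either a proper closed set of the first network, or the whole first network together with a proper closed set of the second.

Both operations preserve planarity.

A network *tests* a set $Z\subset\mathbb Z$ if $V(\lambda)\ge\min(1,\operatorname{dist}(\lambda,Z)^2)$ for all real $\lambda$, and if for each $D\in Z$ some proper closed set has weight $(\lambda-D)^2$. We shall test the *digit sets*

$$Z=\Big\{\sum_{j=1}^kD_jb^j:\ D_j\in\{0,\dots,B-1\},\ D_{j_0}\in\mathcal A\Big\},\tag{3}$$

where the position $j_0$ and the nonempty set $\mathcal A\subset\{0,\dots,B-1\}$ are given. Let $M$ be the power of two in $[2b^{k+1},4b^{k+1})$. A polynomial has *height* at most $W$ if its coefficient of $\lambda^i$ is at most $WM^{2-i}$ in absolute value, for $i=0,1,2$.

### 3.2. A Planar Test

**Lemma 1.** *Let $k,B\ge2$ and $b=16\cdot8^kB$. Every digit set is tested by a planar network whose number of nodes and whose heights are $O(B^2)$, with constants depending only on $k$.*

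**Proof:** We use $2^{j-1}$ copies of the $j$-th digit. We first define a quadratic function which forces the copies to agree, and then represent it by a network.

*Coefficients.* Let $T=2^k-1$. Let $I_j$ be the set of odd multiples of $2^{k-j}$ in $\{1,\dots,T\}$, and let $n_j=|I_j|=2^{j-1}$. These sets partition $\{1,\dots,T\}$. We define $q_\tau$ for $\tau\in I_j$ by induction on $j$. Put $\sigma_j(0)=\sigma_j(2^k)=0$ and

$$\sigma_j(t)=\frac{b^{i+j}}{n_i}-q_t\,\#\{\tau\in I_j:\tau<t\}\qquad(t\in I_i,\ i<j),$$

$$q_\tau=\sigma_j(\tau-2^{k-j})-\sigma_j(\tau+2^{k-j})\qquad(\tau\in I_j).$$

The sum of $q_\tau$ over the $\tau\in I_j$ larger than $t$ telescopes to $\sigma_j(t)$. Hence

$$\sum_{\tau\in I_j}q_{\max(t,\tau)}=\frac{b^{i+j}}{n_i}\qquad(t\in I_i,\ i<j).\tag{4}$$

By induction $|q_\tau|\le4b^{2j-1}$ on $I_j$, because $|\sigma_j|\le b^{2j-1}+2^{k+1}b^{2j-3}\le2b^{2j-1}$. For $t\in I_j$, put

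$$c_t=\frac1{n_j}\Big(b^{2j}-\sum_{\tau,\tau'\in I_j}q_{\max(\tau,\tau')}\Big).$$

The double sum is at most $4^kb^{2j-1}\le b^{2j}/2$ in absolute value, so $1\le c_t\le2b^{2j}$.

*The quadratic function.* Let $x\in\{0,\dots,B-1\}^T$. Denote by $\bar x_j$, $s_j$ and $\delta_j$ the mean, the mean square and the range (maximum minus minimum) of $(x_t)_{t\in I_j}$. Define

$$\Psi(x;\lambda)=\lambda^2-2\lambda\sum_jb^j\bar x_j+\sum_{t,\tau}q_{\max(t,\tau)}x_tx_\tau+\sum_tc_tx_t^2.$$

By (4) and the definition of $c_t$,

$$\Psi=\Big(\lambda-\sum_jb^j\bar x_j\Big)^2+\sum_j\big(b^{2j}(s_j-\bar x_j^2)+\Delta_j\big),$$

where

$$\Delta_j=2\sum_{i<j}\sum_{t\in I_i}\sum_{\tau\in I_j}q_{\max(t,\tau)}x_t(x_\tau-\bar x_j)+\sum_{t,\tau\in I_j}q_{\max(t,\tau)}(x_tx_\tau-s_j).$$

There are at most $4^k$ pairs $(t,\tau)$ here, and each contributes at most $8Bb^{2j-1}\delta_j$ in absolute value. Thus $|\Delta_j|\le b^{2j}\delta_j/2^{k+1}$. Since $\delta_j$ is an integer, the variance satisfies $s_j-\bar x_j^2\ge\delta_j^2/(2n_j)\ge\delta_j/2^k$. We obtain

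$$\Psi\ge\Big(\lambda-\sum_jb^j\bar x_j\Big)^2+\sum_j\delta_j,\tag{5}$$

with equality when all $\delta_j$ vanish.

Choose $t_0\in I_{j_0}$. Let $\pi_{t_0}$ be the indicator function of $\mathbb Z\setminus\mathcal A$, and let $\pi_t=0$ for $t\ne t_0$. In terms of the partial sums $y_t=x_1+\dots+x_t$, with $y_0=0$, we have

$$\Psi+\pi_{t_0}(x_{t_0})=\lambda^2+\sum_t\psi_t(y_{t-1},y_t),\tag{6}$$

where, for $t\in I_j$,

$$\psi_t(y,y')=q_t(y'^2-y^2)-\frac{2\lambda b^j}{n_j}(y'-y)+c_t(y'-y)^2+\pi_t(y'-y).$$

Since $c_t\ge1$, the last two terms form a convex function of the integer $y'-y$. The mixed second differences of $\psi_t$ are therefore nonpositive constants.

*The network.* For $1\le t\le T$, take a rectangle of nodes $(t;p,p')$ with $0\le p\le(t-1)(B-1)$ and $0\le p'\le t(B-1)$. Within it, put arcs from $(p,p')$:

- to $(p-1,p')$ and $(p,p'-1)$, when these nodes exist;
- to $(p,p'+1)$ if $p'<p$;
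- to $(p+1,p')$ if $p'-p\ge B$.

Give its nodes the unique weights whose sum over $[0,y]\times[0,y']$ is $\psi_t(y,y')$ for all $y,y'$. The weight of a node with $p,p'\ge1$ is a mixed difference of $\psi_t$, so it is nonpositive.

Identify $(t;0,p)$ with $(t+1;p,0)$. The common origin of the rectangles is $\top$, and we add $\lambda^2$ to its weight. A new node $\bot$ has an arc to the far corner of each rectangle, and the weight which makes the total zero. The rectangles can be drawn as consecutive sectors of a half-plane around $\top$, with $\bot$ outside them. So the network is planar. It has $O(B^2)$ nodes, all of height $O(1)$ except possibly $\bot$, whose height is therefore $O(B^2)$.

Let $U$ be a proper closed set, and let $y_t$ be the largest $p$ with $(t;0,p)\in U$. In rectangle $t$ there is a directed path from $(p,0)$ to $(0,p)$. For $p\ge B$ there is also one from $(0,p)$ to $(p-B+1,0)$. Hence $0\le y_t-y_{t-1}<B$.

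The trace of $U$ on rectangle $t$ lies in $[0,y_{t-1}]\times[0,y_t]$ and contains the two sides of this box which lie on the axes. The omitted nodes have nonpositive weight, so $P(U;\lambda)$ is at least the quantity (6). By (5), this is at least $\min(1,\operatorname{dist}(\lambda,Z)^2)$.

Conversely, for $D\in Z$ take $x_t=D_j$ on $I_j$. The union of the corresponding boxes is closed and has weight $(\lambda-D)^2$. □

### 3.3. A Test of Polynomial Size

Without planarity, two copies of each digit suffice.

**Lemma 2.** *Let $B=2$ and $b=5$. Every digit set is tested by a network whose number of nodes and whose heights are $O(k^2)$.*

**Proof:** For $x,x'\in\{0,1\}^k$, put $\bar x_j=(x_j+x'_j)/2$, $e_j=x_j-x'_j$ and

$$\Psi=\lambda^2-2\lambda\sum_jb^j\bar x_j+\sum_jb^{2j}\bar x_j+\sum_{i\ne j}b^{i+j}x_ix'_j.$$

We have $\bar x_j=\bar x_j^2+e_j^2/4$ and $x_ix'_j+x_jx'_i=2\bar x_i\bar x_j-e_ie_j/2$. Since $\sum_{i<j}b^i<b^j/4$,

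$$\Psi-\Big(\lambda-\sum_jb^j\bar x_j\Big)^2=\frac14\sum_jb^{2j}e_j^2-\frac12\sum_{i<j}b^{i+j}e_ie_j\ge\sum_je_j^2,$$

with equality if $x=x'$. Add the penalty 1 when $x_{j_0}\notin\mathcal A$.

Take nodes whose indicators in $U$ are the variables $x_j$ and $1-x'_j$. For $i\ne j$, add a node of weight $-b^{i+j}$ with arcs to the nodes $x_i$ and $1-x'_j$. Minimizing over its membership contributes $-b^{i+j}x_i(1-x'_j)$. What remains of the penalized function is affine in the indicators. We put its coefficients on the corresponding nodes and its constant term on $\top$. Finally, add arcs from $\bot$ to all nodes and from all nodes to $\top$, and give $\bot$ the weight which makes the total zero. □

### 3.4. From Formulas to Lattices

A *lattice network* is a box $\mathcal T\subset\mathbb Z^d$ with weights of total zero and arcs between neighbors only, such that any two neighbors are joined in at least one direction. No nodes $\top,\bot$ are required.

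**Proposition 2.** *Let $\Phi$ be a formula in $n$ variables, built with $\wedge$ and $\vee$ from at most $m$ occurrences of literals, where $m$ is a power of two. One can construct a lattice network $\mathcal T$, a power of two $M\ge2^n$ and a bound $W\ge1$ on the heights such that:*

*(a) if $\Phi$ is unsatisfiable, all closed sets have nonnegative weight at every real $\lambda$;*

*(b) otherwise some closed set has weight $m'(\lambda-D)^2-1$, with integers $1\le m'\le m$ and $0\le D<M/2$.*

*For $d=2$ and any fixed $k\ge2$, one can have $M=O(2^{n+n/k})$, while $|\mathcal T|$, $W$ and the construction time are $O((mn2^{n/k})^c)$ for an absolute constant $c$. For $d=3$, one can have $\log M=O(n)$, while these three quantities are polynomial in $m$ and $n$.*

**Proof:** Use Lemma 1 with $B=2^{\lceil n/k\rceil}$ if $d=2$, and Lemma 2 with $k=n$ if $d=3$. The bits of the digits $D_j$ encode an assignment, so every literal defines a digit set. Replace each literal by its test, $\wedge$ by the sum and $\vee$ by the minimum.

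The encoding integers are at least 5 apart, so at most one of them is at distance less than 1 from $\lambda$. By induction, the value of each subformula is nonnegative, and it is at least 1 unless this integer exists and satisfies the subformula. Again by induction, a satisfying integer $D$ yields a proper closed set of weight $m'(\lambda-D)^2$. Subtracting 1 from the weight of $\top$ and adding 1 to that of $\bot$ gives (a) and (b) for this network.

We next represent its nodes by disjoint connected subsets of a box, two subsets being adjacent exactly when the nodes are.

For $d=2$, take a visibility representation of the underlying planar graph [21]. Nodes are disjoint horizontal segments. Edges are nonoverlapping vertical segments which meet only the segments of their two ends. The coordinates are integers bounded linearly in the number of nodes, and are computed in polynomial time. Double all coordinates and give the interior points of each vertical segment to one of its ends.

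For $d=3$, number the nodes and the edges, and represent node $a$ by the line of points $(\cdot,2a,0)$ of the box. For the edge $e=\{a,a'\}$, add to the subset of $a$ the path $(2e,2a,1),(2e,2a,2),\dots,(2e,2a',2),(2e,2a',1)$.

Put arcs in both directions inside each subset and between unused neighbors. Copy the original arcs between adjacent subsets, and put an arc from each used point to its unused neighbors. Place the weight of a node at one point of its subset, and zero elsewhere. A closed set of $\mathcal T$ induces a closed set of the network with the same weight. Every closed set of the network arises in this way, by including all unused points. □

## 4. Realization by an Image

We treat two cases together, each with two parameters $K$ and $\gamma$:

- the *general case*: $f$ is admissible and nonconvex, $K=2$ and $\gamma=1$;
- the *redescending case*: $f$ is redescending, $K\ge2$ is arbitrary and $\gamma=3$.

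The step between grey levels is $g=2^{-\ell}$, so that $\Lambda=g\mathbb Z\cap[-R,R]$ and $L=2R/g+1$. Implied constants may depend on $f,K,R,\beta$.

### 4.1. Two Lemmas on Sums of Data Terms

Let $J(x)=(\varphi(x),\varphi'(x),\dots,\varphi^{(K)}(x))$. The first $K+1$ Taylor coefficients of $\sum_i\varphi(\lambda+x_i)$ at $\lambda=0$ are determined by $\sum_iJ(x_i)$. We show that nonconvexity allows us to prescribe them.

**Lemma 3.** *Every nonzero linear form takes both signs on $J(\mathbb R)$. For $1\le i\le\gamma$, the values of $J^{(i)}$ span $\mathbb R^{K+1}$.*

**Proof:** Suppose that a nontrivial combination $\psi=\sum_ia_i\varphi^{(i)}$ is nonnegative.

In the general case, adding $\psi(x)$ and $\psi(-x)$ gives $a_1\varphi'\ge0$. As $\varphi'$ takes both signs, $a_1=0$. Then $\psi$ is odd, hence zero, and $\varphi''$ is proportional to $\varphi$. So $\varphi$ is a multiple of $x$, $\sinh cx$ or $\sin cx$. The first two make $f$ convex, and the third is not admissible. For the second claim, a form vanishing on $J'(\mathbb R)$ is constant on $J(\mathbb R)$, so it is zero.

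In the redescending case, $\varphi$ satisfies no nontrivial homogeneous linear differential equation with constant coefficients, since no nonzero exponential polynomial tends to zero at both ends of $\mathbb R$. This proves the second claim. Now let $\chi$ be an even, smooth probability density with compact support. The function $\varphi*\chi$ is odd, and it tends to zero at infinity with all its derivatives. Hence $\int_{-t}^t\psi*\chi\to0$ as $t\to\infty$. Since $\psi\ge0$, we get $\psi=0$, which is such a differential equation. □

**Lemma 4.** *There are positive integers $R$ and $C_0$ with the following property. For all large $\ell$, all $\nu\ge C_0\ell$ and all $Y\in\mathbb R^{K+1}$ with $|Y|\le\ell$, one can compute in time polynomial in $\nu$ grey levels $x_1,\dots,x_\nu\in\Lambda$ such that*

$$\Big|\sum_iJ(x_i)-Y\Big|=O(g^\gamma).$$

**Proof:** By Lemma 3 and compactness, there are a finite set $\Xi$ of dyadic rationals and $\kappa>0$ such that, for every unit vector $e$,

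$$\max_{\xi\in\Xi}\langle e,J(\xi)\rangle\ge3\kappa,\qquad\max_{\xi\in\Xi}|\langle e,J^{(i)}(\xi)\rangle|\ge3\kappa\quad(1\le i\le\gamma).$$

Choose $R$ such that $\Xi\subset[-R+1,R-1]$.

We shall use the following greedy step. If $|w|\le C_1$, $\langle y,w\rangle\ge\kappa|y|$ and $|y|\ge C_1^2/\kappa$, then

$$|y-w|^2\le|y|^2-\kappa|y|,\qquad\text{so}\qquad|y-w|\le|y|-\kappa/2.\tag{7}$$

Repeated steps bring $y$ into the ball of radius $C_2=C_1^2/\kappa+C_1$ and keep it there.

Fix a small power of two $a_0\le1/4$. Let $\xi\in\Xi$, $1\le i\le\gamma$ and $a\in\{a_0,a_0/2,\dots,g\}$. Add to $\xi$ all subset sums of the $i$ numbers $a,g,\dots,g$. Split the resulting points into two lists of equal length, according to the parity of the size of the subset. Replacing one list by the other changes $\sum J$ by an $i$-th finite difference, namely

$$\pm\tau\big(J^{(i)}(\xi)+O(a_0)\big),\qquad\tau=ag^{i-1}.$$

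We call this replacement a *switch at scale $\tau$*. Choose $C_1$ to bound the vectors $J(\xi)$ and these changes divided by $\tau$. For $a_0$ small enough, at every scale and for every unit vector $e$, some change has inner product at least $2\kappa\tau$ with $e$.

For each $(\xi,i,a)$, reserve $\lceil2C_2/(\kappa a_0)\rceil$ copies of each of the two lists. This uses $O(\ell)$ points and leaves a residual $Y-\sum J$ of norm $O(\ell)$. Choose all remaining points in $\Xi$ by the greedy rule. If $C_0$ is large, the residual is then at most $C_2$.

Now go through the scales in decreasing order. The first is $a_0$, the last is $g^\gamma$, and consecutive scales have ratio at most $1/a_0$. On entering scale $\tau$, the residual is thus at most $C_2\tau/a_0$. By (7), the reserved copies allow enough switches to reduce it to $C_2\tau$.

The margin between $2\kappa$ and $\kappa$ allows every choice to be made with $O(\ell+\log\nu)$ bits of precision. □

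We now fix the remaining constants. The quotient $(\varphi(x+t)-\varphi(x))/t$ extends continuously to $t=0$ and is positive when $x=0$. Hence there are a dyadic $x_0\in(0,1/2]$ and $\mu>0$ such that

$$\frac{\varphi(x+t)-\varphi(x)}t\ge\mu\qquad(|x|\le x_0,\ 0<|t|\le2R).\tag{8}$$

Put $\theta=\varphi(x_0)$ and $C=\max_{|x|\le2R}(|\varphi(x)|+|\varphi'(x)|)$. Let $\beta$ be any integer with $\beta\ge16CR$.

### 4.2. The Skeleton

Let $r=C_0\ell$ and $A=2r+1$. Given a lattice network $\mathcal T$, the domain $S$ is the union of the tiles $Aa+\{-r,\dots,r\}^d$ for $a\in\mathcal T$.

A *skeleton line* is an axis-parallel line whose fixed coordinates are all multiples of $A$. The *skeleton* $\Gamma$ is the set of pixels on these lines. Every edge between two pixels of $\Gamma$ lies on a skeleton line. In each tile, $\Gamma$ is a *star* made of a center and $2d$ arms of $r$ pixels. We write $E^\Gamma$ and $F^\Gamma_\lambda$ for (1) and (2) on the graph $\Gamma$.

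In the rest of this section $\rho$ is a power of two such that

$$g\le\rho/2,\qquad g^\gamma\le\rho^3,\qquad N\rho\ \text{is sufficiently small}.\tag{9}$$

In particular $\ell$ is large. We put $\eta=\rho^{K+1}+g^\gamma$.

**Proposition 3.** *Suppose that $\mathcal T$ has weights $Q_a$ whose coefficients of $\lambda^i$ are at most $\rho^{2-i}$ in absolute value. One can compute, in time polynomial in $N$, data $v\in\Lambda^\Gamma$ for which there is a flow on $\Gamma$ with the following properties.*

*(a) At the centers, $v_s=0$ and $|G_s(0)|\le\mu\rho$. Elsewhere $G_s(0)=0$.*

*(b) Let $|\lambda|\le2\rho$. If $U$ is the union of the stars of a closed set $U'$, then $F^\Gamma_\lambda(U)=Q(U';\lambda)+O(N\eta)$. For every other $U\subset\Gamma$, we have $F^\Gamma_\lambda(U)>0$.*

**Proof:** Two neighboring stars are joined by one edge. If their nodes are joined by a single arc, put the flow $\beta$ on this edge in the direction of the arc. If there are two arcs, put zero. Each arm thus has an outgoing flow $\zeta\in\{-\beta,0,\beta\}$ at its tip, with $\zeta=0$ at the boundary of $S$.

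Consider the star of a node $a$ and write $x_s=-v_s$. Put $x_s=0$ at the center. On each arm with $\zeta\ne0$, put $x_s=x_0\operatorname{sign}\zeta$ at the outermost $\lfloor\beta/\theta\rfloor$ pixels. This fixes $O(1)$ pixels, and at least $C_0\ell$ remain free. By Lemma 4 we can choose a list of values for the free pixels such that

$$\sum_{s\in\text{star}}\varphi(\lambda+x_s)-\sum_{\text{arms}}\zeta-Q_a(\lambda)\tag{10}$$

has all its derivatives of order $0,\dots,K$ equal to $O(g^\gamma)$ at $\lambda=0$.

The sum of $\varphi(x_s)$ over the free pixels is at most $2d\theta+O(\rho^2)\le7C$ in absolute value. Order their values so that all partial sums are at most $7C$ in absolute value. For this, take a term of sign opposite to the current sum whenever one is available. Then fill the free parts of the arms consecutively in this order.

Define the flow on each arm, from the tip inward, by $\operatorname{div}z(s)=\varphi(x_s)$. Each fixed pixel reduces its absolute value by $\theta$, until less than $\theta$ remains. The free pixels then change it by at most $14C$. Thus $|z|\le\beta-\theta$ on all edges inside a star. By construction $G_s(0)=0$ on the arms. At the center, $G_s(0)=Q_a(0)+O(g^\gamma)=O(\rho^2)$. This gives (a).

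Let $U$ come from a closed set. Every edge from $U$ to its complement has $z_{st}=-\beta$ and costs nothing in (2). The sum of the $G_s$ over the star of $a$ differs from $Q_a$ by (10), which is $O(r\eta)$ by Taylor's formula. This gives the first part of (b).

Any other $U$ cuts an edge inside a star or is left by an arc. It therefore pays at least $\theta$ on some edge, whereas $\sum_s|G_s(\lambda)|=O(N\rho)<\theta$. □

### 4.3. The Chessboard

The pixels outside $\Gamma$ must meet two requirements. They must exert no net force on the skeleton at levels close to zero. They must also keep it close to zero, since Proposition 3 says nothing about other levels. We use a chessboard. As in [8, Section 3.2], its cells withstand the regularization once they are large compared with $\beta$.

Let $\sigma(x)=1$ if $x\bmod2A\in\{0,\dots,A\}$, and $\sigma(x)=-1$ otherwise. Put $\epsilon_s=\prod_i\sigma(s_i)$ outside $\Gamma$, and $\epsilon_s=0$ on $\Gamma$.

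Let $\omega$ be the even $2A$-periodic function on the half-integers given by $\omega(y)=(A-2y)/(A-1)$ for $1/2\le y\le A-1/2$. We extend the flow to the edges outside the skeleton lines by

$$z_{s,s+e_i}=\beta\,\omega(s_i+\tfrac12)\prod_{j\ne i}\sigma(s_j),$$

where $e_i$ is the $i$-th unit vector. The function $\omega$ equals $1$ at $\pm1/2$ and $-1$ at $A\pm1/2$. It vanishes at the boundaries of the tiles, and its increments are at most $1/r$ in absolute value. Three properties follow.

1. If $s\sim t$ and $\epsilon_s<\epsilon_t$, then $z_{st}=\beta$.
2. The new edges contribute zero to the divergence on $\Gamma$. Outside $\Gamma$, we have $|\operatorname{div}z|\le d\beta/r\le\theta$.
3. Through each arm pixel $s$, choose an axis-parallel line perpendicular to the arm. The $r$ pixels on the two sides of $s$ form a *positive ray*, where $\epsilon=1$, and a *negative ray*, where $\epsilon=-1$. The flow directed away from $s$ is nonnegative along the first and nonpositive along the second, including the edges at $s$. No edge belongs to two rays, and no pixel to more than $d$ rays.

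For $s\notin\Gamma$, property 2 gives $x_s\in[-x_0,x_0]$ with $\varphi(x_s)=\operatorname{div}z(s)$. By bisection we compute $v_s\in\Lambda$ such that

$$\hat u_s:=v_s+x_s\in[\epsilon_s\rho-g,\ \epsilon_s\rho+g].$$

By (8), for $\lambda\in[-R,R]$,

$$G_s(\lambda)\ \text{has the sign of}\ \lambda-\hat u_s,\qquad|G_s(\lambda)|\ge\mu|\lambda-\hat u_s|.\tag{11}$$

The observed image $v\in\Lambda^S$ is now complete.

**Proposition 4.** *Let $u$ solve $\mathrm{TV}_d(f,R,\beta)$ for this image, and let $\bar u$ be its truncation to $[-2\rho,2\rho]$. For every $w\in\Lambda^\Gamma$ with $|w_s|\le\rho/2$,*

$$E^\Gamma(\bar u)\le E^\Gamma(w)+L^{-4}.$$

**Proof:** We first show that $E_v(\bar u)\le E_v(u)$. Let $2\rho\le\lambda\le R$. Then $G_s(\lambda)\ge\mu\lambda/4$ outside $\Gamma$, by (11). By Proposition 3(a) and (8), $G_s(\lambda)\ge0$ at the centers and $G_s(\lambda)\ge-C\lambda$ on the arms.

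Let $U\subset S$ and let $s\in U$ be an arm pixel. If its positive ray is not contained in $U$, then some edge directed away from $s$ along this ray leaves $U$. This edge costs at least $\beta\ge C\lambda$. Otherwise, allot to $s$ a fraction $1/d$ of the terms $G_t(\lambda)$ of its ray. They amount to at least $r\mu\lambda/(4d)\ge C\lambda$, since $r$ is large. By property 3 nothing is counted twice, so $F_\lambda(U)\ge0=F_\lambda(\emptyset)$.

For $-R\le\lambda\le-2\rho$, we have

$$F_\lambda(U)-F_\lambda(S)=\sum_{\substack{s\in U,\ t\notin U\\ s\sim t}}(\beta+z_{st})-\sum_{t\notin U}G_t(\lambda).$$

The same argument, applied to the complement of $U$ and to the negative rays, shows that this is nonnegative. Proposition 1 now gives $E_v(\bar u)\le E_v(u)$.

By property 2, for any image $y$,

$$E_v(y)-E^\Gamma(y)=\sum_{s\notin\Gamma}\big(f(y_s-v_s)-y_s\operatorname{div}z(s)\big)+\sum_{(s,t)\not\subset\Gamma}\big(\beta|y_s-y_t|+z_{st}(y_s-y_t)\big).\tag{12}$$

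Define $u'\in\Lambda^S$ as $w$ on $\Gamma$, and elsewhere as the truncation of $\bar u_s$ to $[\epsilon_s\rho-g,\epsilon_s\rho+g]$. No term of (12) increases when $\bar u$ is replaced by $u'$:

- for the pixel terms, this follows from (11);
- on an edge with $\epsilon_s=\epsilon_t$, the difference of the two values moves toward zero without changing sign;
- on the other edges, the term was nonnegative and becomes zero, by property 1.

Hence $E^\Gamma(\bar u)-E^\Gamma(w)\le E_v(\bar u)-E_v(u')\le L^{-4}$. □

## 5. Lower Bounds and Discussion

### 5.1. Main Result

SETH [11] asserts that for every $\delta>0$ there is a clause width for which satisfiability of CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

**Theorem 1.** *Let $f$ be admissible and nonconvex, and let $\varepsilon>0$. For each statement below there are $R$ and $\beta_0$ such that it holds for every integer $\beta\ge\beta_0$.*

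*(i) If $f$ is redescending and SETH holds, no algorithm solves $\mathrm{TV}_2(f,R,\beta)$ in time $L^{1-\varepsilon}N^{O(1)}$.*

*(ii) If SETH holds, no algorithm solves $\mathrm{TV}_2(f,R,\beta)$ in time $L^{1/9-\varepsilon}N^{O(1)}$.*

*(iii) The problem $\mathrm{TV}_3(f,R,\beta)$ is NP-hard.*

**Proof:** For (i) we use the redescending case, with $K$ so large that $\alpha=(K-1)/(K+2)>1-\varepsilon$. For (ii) and (iii) we use the general case and put $\alpha=1/9$. Take $R$ from Lemma 4 and $\beta_0=16CR$.

*The instance.* Let $\Phi$ be a formula with $n$ large, and take $\mathcal T,M,W,m$ from Proposition 2. Put $X=|\mathcal T|Wm(\log_2M)^3$. Let $\rho$ be the largest power of two not exceeding $X^{-2}M^{-3/(K-1)}$, and set

$$h=\frac\rho M,\qquad\Delta=\frac{h^3}{Wm},\qquad g=\begin{cases}h/m&\text{in the redescending case},\\ \rho^3&\text{in the general case}.\end{cases}$$

In both cases $h/m$ is a multiple of $g$. We have $\ell=O(\log XM)$ and $N=O(|\mathcal T|\ell^3)$. Therefore, as $n\to\infty$,

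$$NWm=O(X\log^3X)=o(X^2),\qquad L=O(X^6M^{1/\alpha}).\tag{13}$$

In particular (9) holds. The weights $Q_a(\lambda)=h^2P_a(\lambda/h)/W$ satisfy the hypothesis of Proposition 3. Section 4 then yields an image $v$ in time polynomial in $X$.

*The errors.* By (13),

$$\frac{N\rho^{K+2}}\Delta=NWm\,M^3\rho^{K-1}\le\frac{NWm}{X^2}=o(1),\qquad\frac{N\rho(h/m)^3}\Delta\le NW\rho=o(1).$$

The quantity $g^\gamma$ equals $\rho^{K+1}$ or $(h/m)^3$, and $L^{-4}\le g^4\le\rho(h/m)^3$. So both $N\rho\eta$ and $L^{-4}$ are $o(\Delta)$.

*The decision.* Let $u$ be any solution for $v$, and let $\bar u$ be as in Proposition 4. The level sets of the zero image on $\Gamma$ are $\emptyset$ and $\Gamma$, and both correspond to weight zero.

If $\Phi$ is unsatisfiable, then $F^\Gamma_\lambda(U)\ge-O(N\eta)$ for all $U\subset\Gamma$ and all $|\lambda|\le2\rho$. By Proposition 1,

$$E^\Gamma(\bar u)-E^\Gamma(0)\ge-O(N\rho\eta)=-o(\Delta).$$

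If $\Phi$ is satisfiable, take the closed set of Proposition 2(b). Let $w$ equal $hD+h/m$ on its stars and $hD$ on the others. These values belong to $\Lambda\cap[0,\rho/2]$, and

$$E^\Gamma(w)-E^\Gamma(0)=\frac{h^3}W\int_0^{1/m}(m't^2-1)\,dt+O(N\rho\eta)\le-\frac23\Delta+o(\Delta).$$

By Proposition 4, the same bound holds for $\bar u$. We thus decide $\Phi$ by evaluating $E^\Gamma(\bar u)-E^\Gamma(0)$ within $\Delta/10$ and comparing it with $-\Delta/3$. This takes time polynomial in $X$.

*The running time.* For $d=3$, both $X$ and $\log L$ are polynomial in the size of $\Phi$. This proves (iii).

For $d=2$, suppose that an algorithm runs in time $L^{\alpha'}N^{O(1)}$ with $0<\alpha'<\alpha$. By (13) and Proposition 2, we decide $\Phi$ in time

$$M^{\alpha'/\alpha}X^{O(1)}\le2^{(\alpha'/\alpha+c'/k)n}(mn)^{O(1)},$$

up to a factor depending on $k$, where $c'$ does not depend on $k$. The time needed to build $\mathcal T$ obeys the same bound. For $k$ large, the coefficient of $n$ is a constant smaller than 1, whatever the clause width. This contradicts SETH and proves (i) and (ii). □

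Together with the algorithm of [8], this gives a characterization.

**Corollary 1.** *Let $f$ be admissible. Assume SETH if $d=2$, and $\mathrm P\ne\mathrm{NP}$ if $d=3$. Then $\mathrm{TV}_d(f,R,\beta)$ is solvable in time polynomial in $N$ and $\log L$ for every $R$ and $\beta$ if and only if $f$ is convex.*

### 5.2. Discussion

Statement (i) matches the exponent of $L$ in the upper bound $(NL)^{1+o(1)}$, even if an arbitrary polynomial in $N$ is allowed. It applies to all algorithms, whether or not they use graph cuts. Since the reduction accepts any Boolean formula, a faster algorithm would also speed up the satisfiability test for arbitrary formulas of polynomial size.

The theorem concerns minimization at high precision. In our instances $L$ is much larger than $N$, and the range $R$ in (i) depends on $\varepsilon$. Nothing is claimed for a fixed value such as $L=256$, for small $\beta$, or for coarse approximations of the energy.

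Some regularity of $f$ is necessary. For $f(x)=\min(|x|,1)$ and $g=2^{-\ell}$, shifting one value of $u$ changes the energy affinely until it meets another value or a breakpoint. So some minimizer takes only the $O(N)$ values $v_s$, $v_s\pm1$ and $\pm R$, and Ishikawa's graph on these labels has polynomial size. Piecewise linear terms are similarly exploited on trees in [13]. A smooth fidelity admits no such shortcut, because it has both convex and concave parts, which Lemma 3 lets us cancel against each other.

## 6. Conclusion

Under standard complexity hypotheses, the logarithmic dependence on the number of grey levels obtained in [8] extends to no admissible nonconvex fidelity. For redescending fidelities such as the Cauchy one, no exponent of $L$ below 1 is achievable for all ranges and weights, already on the uniform 4-connected lattice.

Three questions remain open. We do not know the best exponent for fidelities which are not redescending. We do not know whether the planar problem with a fixed fidelity is NP-hard. Finally, our use of translations does not cover multiplicative noise, for which the fidelity is not a function of $u_s-v_s$.

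## References

1. B. Axelrod, Y.P. Liu, and A. Sidford, "Near-optimal Approximate Discrete and Continuous Submodular Function Minimization," in *Proceedings of SODA*, 2020.
2. F. Bach, "Submodular Functions: from Discrete to Continuous Domains," *Mathematical Programming*, Vol. 175, 2019.
3. Y. Boykov, O. Veksler, and R. Zabih, "Fast Approximate Energy Minimization via Graph Cuts," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, Vol. 23, pp. 1222–1239, 2001.
4. J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "A Deterministic Almost-Linear Time Algorithm for Minimum-Cost Flow," in *Proceedings of FOCS*, 2023.
5. P.J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, PhD thesis, University of Michigan, 1983.
6. A. Chambolle, "An Algorithm for Total Variation Minimization and Applications," *Journal of Mathematical Imaging and Vision*, Vol. 20, pp. 89–97, 2004.
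7. A. Chambolle, "Total Variation Minimization and a Class of Binary MRF Models," in *EMMCVPR*, LNCS 3757, pp. 136–152, 2005.
8. J. Darbon and M. Sigelle, "Image Restoration with Discrete Constrained Total Variation Part I: Fast and Exact Optimization," *Journal of Mathematical Imaging and Vision*, Vol. 26, pp. 261–276, 2006.
9. K. Gajjar and J. Radhakrishnan, "Parametric Shortest Paths in Planar Graphs," in *Proceedings of FOCS*, 2019; arXiv:1811.05115.
10. D. Hochbaum, "An Efficient Algorithm for Image Segmentation, Markov Random Fields and Related Problems," *Journal of the ACM*, Vol. 48, pp. 686–701, 2001.
11. R. Impagliazzo and R. Paturi, "On the Complexity of k-SAT," *Journal of Computer and System Sciences*, Vol. 62, pp. 367–375, 2001.
12. H. Ishikawa, "Exact Optimization for Markov Random Fields with Convex Priors," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, Vol. 25, pp. 1333–1336, 2003.
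13. V. Kolmogorov, T. Pock, and M. Rolinek, "Total Variation on a Tree," *SIAM Journal on Imaging Sciences*, Vol. 9, 2016; arXiv:1502.07770.
14. T. Matsui, "NP-hardness of Linear Multiplicative Programming and Related Problems," *Journal of Global Optimization*, Vol. 9, pp. 113–119, 1996.
15. J.-J. Mei, Y. Dong, T.-Z. Huang, and W. Yin, "Cauchy Noise Removal by Nonconvex ADMM with Convergence Guarantees," *Journal of Scientific Computing*, Vol. 74, 2018.
16. T. Möllenhoff, E. Laude, M. Moeller, J. Lellmann, and D. Cremers, "Sublabel-Accurate Relaxation of Nonconvex Energies," in *Proceedings of CVPR*, 2016.
17. K. Mulmuley and P. Shah, "A Lower Bound for the Shortest Path Problem," *Journal of Computer and System Sciences*, Vol. 63, 2001.
18. P.M. Pardalos and S.A. Vavasis, "Quadratic Programming with One Negative Eigenvalue is NP-hard," *Journal of Global Optimization*, Vol. 1, pp. 15–22, 1991.
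19. J.-C. Picard, "Maximal Closure of a Graph and Applications to Combinatorial Problems," *Management Science*, Vol. 22, pp. 1268–1272, 1976.
20. T. Pock, D. Cremers, H. Bischof, and A. Chambolle, "Global Solutions of Variational Models with Convex Regularization," *SIAM Journal on Imaging Sciences*, Vol. 3, 2010.
21. R. Tamassia and I.G. Tollis, "A Unified Approach to Visibility Representations of Planar Graphs," *Discrete and Computational Geometry*, Vol. 1, pp. 321–341, 1986.
22. B. Zalesky, "Network Flow Optimization for Restoration of Images," *Journal of Applied Mathematics*, Vol. 2, pp. 199–218, 2002.
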